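# The Optimal Number of Real Solves for Parametric Complex Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods of CRI type reduce a complex symmetric system to real systems whose matrices combine its real and imaginary parts. We study families $(W+iT+\sum_k\mu_kM_k)x=b$ with real symmetric positive semidefinite matrices and an arbitrary compact set of nonzero first-quadrant parameters. The least error attainable with $N$ real solves, in the worst case over all dimensions, is determined up to a power of $N$. The lower bound covers adaptive and randomised algorithms with any fixed number of free matrix-vector products. It follows that $s$ distinct systems cost asymptotically $s$ times as much as one, and that a one-parameter sweep along an arc costs $(c+o(1))\log^2(1/\varepsilon)$ solves, with an explicit $c$. If the three matrices of such a sweep are simultaneously diagonalisable by congruence, then $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ solves suffice.

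**AMS subject classifications:** 65F10, 65Y20, 41A46

**Key words:** Complex symmetric system, frequency sweep, optimal iterative method, Kolmogorov width, lower bound.

## 1. Introduction

Let $Q=\{z\in\mathbb C:\operatorname{Re}z\ge0,\ \operatorname{Im}z\ge0\}$ and let $E$ be a nonempty compact subset of $(Q\setminus\{0\})^d$. We study the family of linear systems

$$A(\mu)x(\mu)=b,\qquad A(\mu)=W+iT+\sum_{k=1}^d\mu_kM_k,\qquad \mu\in E. \tag{1.1}$$

Here $b\in\mathbb C^n$, the matrices $W,T,M_1,\dots,M_d\in\mathbb R^{n\times n}$ are symmetric positive semidefinite, and only their sum

$$B=W+T+M_1+\dots+M_d$$

has to be positive definite. Complex symmetric systems often come in such families [4, 11]. A standard instance is the frequency analysis of a damped structure,

$$\big[(K-\omega^2M)+i(\omega C_V+C_H)\big]x=b, \tag{1.2}$$

on a band of frequencies below the first resonance.

For a single system $(W+iT)x=b$, many methods avoid a complex factorisation by solving real systems. Axelsson and Kucherov [1] obtained a real reformulation with condition number at most 2. Bai et al. [2, 3] introduced the MHSS and PMHSS iterations, and Wang et al. [20] the combination method of real and imaginary parts (CRI). Huang and Chen [15] gave the latter a second parameter and tested it on (1.2) at one frequency.

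**GCRI Iteration Method** (cf. [15]). For $\alpha,\beta>0$, the iterates are defined by

$$\begin{aligned}(\alpha T+W)x^{(k+1/2)}&=(\alpha-i)Tx^{(k)}+b,\\ (\beta W+T)x^{(k+1)}&=(\beta+i)Wx^{(k+1/2)}-ib.\end{aligned}$$

The analysis in [15, 20] rests on the simultaneous diagonalisation of $W$ and $T$ by congruence, and the parameters are tuned to reduce the number of real solves. A family (1.1) involves at least three matrices, which in general cannot be diagonalised together. We ask how many real solves it requires when every vector and every real combination of the matrices may be chosen freely.

There are many ways of sharing work between the members of a family. They include initial guesses built from earlier solutions [12], updated preconditioners [4], recycled subspaces [19], reduced bases [5] and Krylov methods for parametrised systems [6, 9]. Lower bounds, on the other hand, are known for a single system accessed by matrix-vector products. They are due to Nemirovski and Yudin [17] for deterministic algorithms, and to Dereziński et al. [10], Shamir [18] and Chen et al. [7] for randomised ones. The dimension-independent bounds in these works estimate the degree of a polynomial. For (1.1), a degree argument cannot give more than a multiple of $\log(1/\varepsilon)$, since all systems can be iterated in parallel. We are not aware of a published bound on how much work can be shared.

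Here we show that the least worst-case error $\varepsilon_N$ attainable with $N$ real solves satisfies

$$\frac{\Phi_N}{CN^{2}}\le\varepsilon_N\le CN^{5/2}\Phi_N,\qquad \Phi_N=\max_{1\le s\le N}\Big((\sqrt2-1)^N\sigma_0\sigma_1\cdots\sigma_{s-1}\Big)^{1/s}. \tag{1.3}$$

The $\sigma_k$ are the Kolmogorov widths of the transfer functions of (1.1), and $C$ depends only on upper and lower bounds for the $|\mu_k|$. Since $\Phi_N$ decays faster than any power of $N$, this gives $\log\varepsilon_N\sim\log\Phi_N$ for every $E$. The upper bound is attained by solving selected systems one after another from suitable initial guesses. The main new step is the lower bound. It uses a determinant formed from all the errors, to whose denominator each real solve contributes one linear factor, however often its result is reused. The results concern exact arithmetic and the worst case over all dimensions, with no bound on the condition numbers.

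We write $\rho=\sqrt2-1$ and $\|x\|_P=(x^HPx)^{1/2}$ for a positive definite $P$. The Frobenius norm is $\|\cdot\|_F$, and $C(E)$ is the space of continuous complex functions on $E$ with the maximum norm. In Sections 2 and 3, constants $C$ depend only on the number $\kappa$ in (2.1).

Section 2 specifies the admissible algorithms and describes the method. Section 3 proves (1.3) and its analogue for the scalar response $b^Tx(\mu)$. Section 4 evaluates the cost for several parameter sets, and Section 5 concludes.

## 2. A Warm-Started Iteration Method

A *problem* consists of a dimension $n$, matrices $W,T,M_1,\dots,M_d$ and a vector $b$ as in (1.1). An *algorithm* knows $E$ and $b$. It accesses the matrices by two kinds of *calls*, each applied to a vector $v\in\mathbb R^n$ of its choice:

- a *product* returns $Hv$ for one of $H=W,T,M_1,\dots,M_d$;
- a *real solve* returns $(\alpha W+\beta T+\sum_k\gamma_kM_k)^{-1}v$ for any chosen real $\alpha,\beta,\gamma_k$.

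Indefinite combinations are allowed, but a run that requests a singular one fails. Since the iterates of the GCRI method are complex, one of its steps takes four real solves.

All choices may be adaptive and random, and arbitrary measurable computations are free. The number of products must have a finite bound that is independent of the problem but otherwise arbitrary. The algorithm has *error* $\varepsilon$ if, for every problem, with probability at least $2/3$ it returns a function $\tilde x$ such that

$$\|\tilde x(\mu)-x(\mu)\|_B\le\varepsilon\|b\|_{B^{-1}}\quad\text{for all }\mu\in E.$$

We let $\varepsilon_N$ be the infimum of the errors of algorithms with at most $N$ real solves.

Let $\mathcal F\subset C(E)$ consist of the transfer functions $f(\mu)=c^TA(\mu)^{-1}b$ of all problems, with real $b,c$ and $\|b\|_{B^{-1}},\|c\|_{B^{-1}}\le1$. Its Kolmogorov widths are

$$\sigma_k=\inf_{\dim V\le k}\ \sup_{f\in\mathcal F}\operatorname{dist}(f,V),\qquad k=0,1,\dots,$$

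where $V$ runs over complex subspaces of $C(E)$. They depend only on $E$. Since $1\in\mathcal F$, we have $\sigma_0\ge1$ and $\Phi_N\ge\rho^N$.

Fix $\kappa\ge1$ such that

$$\kappa^{-1}\le\operatorname{Re}\mu_k+\operatorname{Im}\mu_k\le\kappa,\qquad\mu\in E,\quad 1\le k\le d. \tag{2.1}$$

For $\mu\in E$, put $P=\operatorname{Re}A(\mu)+\operatorname{Im}A(\mu)$ and $Z=P^{-1}(\operatorname{Im}A(\mu)-\operatorname{Re}A(\mu))$. Then

$$(1-i)A(\mu)=P(I+iZ),\qquad\kappa^{-1}B\preceq P\preceq\kappa B, \tag{2.2}$$

and $Z$ is $P$-selfadjoint with spectrum in $[-1,1]$. In particular, $|f|\le2\kappa$ for all $f\in\mathcal F$.

Let $x^{(0)}$ approximate $x(\mu)$, and write

$$x(\mu)-x^{(0)}=y+iz,\qquad(1-i)P^{-1}\big(b-A(\mu)x^{(0)}\big)=h_1+ih_2$$

with real vectors. By (2.2),

$$(I+Z^2)y=h_1+Zh_2,\qquad z=h_2-Zy. \tag{2.3}$$

The *inner iteration* applies $m\ge1$ Chebyshev steps for the interval $[1,2]$ to the first equation, starting from zero. It then computes $z$ from the second equation and corrects $x^{(0)}$.

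**Lemma 2.1** (cf. Axelsson and Kucherov [1]). *Let $0<\eta\le\delta$. The inner iteration reduces an error of $B$-norm at most $\delta$ to one of $B$-norm at most $\eta$ with at most $\log(102\kappa\delta/\eta)/\log(1/\rho)$ real solves.*

**Proof.** The iteration uses $2m+2$ real solves. Since $(\sqrt2-1)/(\sqrt2+1)=\rho^2$, the error in $y$ has $P$-norm at most $2\rho^{2m}\|y\|_P$, and the error in $z$ is no larger. By (2.2), the new error has $B$-norm at most $3\kappa\rho^{2m}\delta$. Take the least $m$ for which this is at most $\eta$, and note that $3\rho^{-4}<102$. ∎

We combine the inner iteration with initial guesses formed from earlier solutions, as in [12].

**Warm-Started Iteration Method.** Choose nodes $\mu^1,\dots,\mu^s\in E$, weights $\theta_{jk}\in\mathbb C$, step numbers $m_j$ and functions $\ell_j\in C(E)$. For $j=1,\dots,s$, obtain $x_j$ by the inner iteration for $A(\mu^j)x=b$, with $m_j$ steps and the initial guess

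$$x_j^{(0)}=\sum_{k<j}\theta_{jk}x_k.$$

Return $\tilde x(\mu)=\sum_j\ell_j(\mu)x_j$.

This method is deterministic, and all its real solves are positive definite.

## 3. Convergence and Optimality of the Method

We begin with a comparison of widths and determinants, of a kind familiar from greedy approximation (cf. [5]). Let $D_s$ be the supremum of $|\det[f_a(\mu^j)]_{j,a=1}^s|$ over $f_a\in\mathcal F$ and $\mu^j\in E$.

**Lemma 3.1.** *For all $s\ge1$, we have $\sigma_0\cdots\sigma_{s-1}\le D_s\le s^s\sigma_0\cdots\sigma_{s-1}$.*

**Proof.** Bordering a nonsingular matrix $[f_a(\mu^j)]$ with a function $f$ and a point $\mu$ multiplies its determinant by $f(\mu)-g(\mu)$, where $g\in\operatorname{span}\{f_a\}$ interpolates $f$ at the $\mu^j$. Hence $D_{s+1}\ge\sigma_sD_s$, and $D_1=\sigma_0$.

For any $\sigma>\sigma_k$, the matrix $[f_a(\mu^j)]$ is entrywise within $\sigma$ of a matrix of rank at most $k$. Its $(k+1)$-th singular value is therefore at most $s\sigma_k$, which gives the upper bound. ∎

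**Theorem 3.1.** *For every $N\ge1$, the parameters of the warm-started method can be chosen, depending only on $E$ and $N$, so that it uses at most $N$ real solves and has error at most $CN^{5/2}\Phi_N$.*

**Proof.** Let $\|b\|_{B^{-1}}=1$ and let $\mathcal G$ be twice the absolutely convex hull of $\mathcal F$. Splitting $b$ and $c$ into real and imaginary parts shows that $c^Tx(\cdot)\in\mathcal G$ for all $c\in\mathbb C^n$ with $\|c\|_{B^{-1}}\le1$. The maximum of $|c^Tv|$ over these $c$ is $\|v\|_B$.

Put $\eta=306\kappa N^{3/2}\Phi_N$, and let $s$ be the least index with $\sigma_s\le\eta$. We have $s\le N$, because

$$\sigma_N\le(\sigma_0\cdots\sigma_{N-1})^{1/N}\le\Phi_N/\rho\le\eta.$$

If $s=0$, then $\tilde x=0$ has error at most $2\eta$. Otherwise, choose an $s$-dimensional space $V\subset C(E)$ within distance $2\eta$ of every $f\in\mathcal F$. Choose nodes $\mu^j$ maximising the modulus of the interpolation determinant of $V$. By Cramer's rule, the Lagrange functions $\ell_j\in V$ satisfy $|\ell_j|\le1$. If we achieve

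$$\|x_j-x(\mu^j)\|_B\le\eta,\qquad j=1,\dots,s, \tag{3.1}$$

then the error of $\tilde x$ is at most $4(s+1)\eta+s\eta\le9N\eta$, as required.

To define the weights, let $\mathcal K\subset\mathbb C^s$ be the closure of the set of vectors $(f(\mu^j)+e_j)_j$ with $f\in\mathcal G$ and $|e_j|\le\eta$. Let $G$ maximise $|\det G|$ among the matrices with columns in $\mathcal K$. Then $G$ is nonsingular, and $\|G^{-1}y\|_\infty\le1$ on $\mathcal K$. Write $G=LU$, where $U$ is unitary and $L$ is lower triangular with positive diagonal. Define $\theta_{jk}$ by

$$L_{jj}(L^{-1}y)_j=y_j-\sum_{k<j}\theta_{jk}y_k.$$

Since $\|L^{-1}y\|_2\le\sqrt s$ on $\mathcal K$,

$$\Big|y_j-\sum_{k<j}\theta_{jk}y_k\Big|\le\delta_j:=\sqrt s\,L_{jj},\qquad y\in\mathcal K. \tag{3.2}$$

Taking for $y$ the $j$-th coordinate vector times $\eta$ shows that $\delta_j\ge\eta$.

If (3.1) holds for the indices below $j$, then

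$$\big(c^Tx_1,\dots,c^Tx_{j-1},c^Tx(\mu^j),\dots,c^Tx(\mu^s)\big)\in\mathcal K.$$

Thus (3.2) gives $\|x_j^{(0)}-x(\mu^j)\|_B\le\delta_j$, and Lemma 2.1 provides an $m_j$ for which (3.1) holds at $j$.

It remains to count the solves. As in Lemma 3.1, the $(k+1)$-th singular value of $G$ is at most $s(2\sigma_k+\eta)\le3s\sigma_k$ for $k<s$. Hence

$$\prod_j\delta_j=s^{s/2}|\det G|\le(3s^{3/2})^s\sigma_0\cdots\sigma_{s-1}\le(3N^{3/2}\Phi_N)^s\rho^{-N}.$$

So $\prod_j(102\kappa\delta_j/\eta)\le\rho^{-N}$, and by Lemma 2.1 at most $N$ real solves are used. ∎

We turn to the lower bound. For a problem with real $b$, the *search space* of a run is the complex span of $b$ and all vectors submitted to or returned by calls. An algorithm *captures* $\mu^1,\dots,\mu^s$ with accuracy $\varepsilon$ if, for every such problem, with probability at least $2/3$ the run does not fail and every $x(\mu^j)$ is within $B$-distance $\varepsilon\|b\|_{B^{-1}}$ of the search space. An algorithm with error $\varepsilon$ has this property once we append $2s$ products with the real and imaginary parts of the $\tilde x(\mu^j)$.

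The next lemma removes adaptivity and randomness. Its proof adapts the random rotation argument of Chewi et al. [8] and Shamir [18].

**Lemma 3.2.** *Suppose that an algorithm with at most $J$ calls, at most $N$ of them real solves, captures $\mu^1,\dots,\mu^s$ with accuracy $\varepsilon$. Then for every problem with real $b$ there are vectors*

$$v_0=b,\qquad v_k=S_k\sum_{r<k}a_{kr}v_r,\qquad a_{kr}\in\mathbb R,\quad k=1,\dots,J, \tag{3.3}$$

*whose complex span is within $B$-distance $2\varepsilon\|b\|_{B^{-1}}$ of every $x(\mu^j)$. Each $S_k$ is the matrix of a product or a real solve, and at most $N$ are of the second kind.*

**Proof.** We may assume that exactly $J$ calls are made. Put $\hat S=S\otimes I_m$ for a matrix $S$, and $\hat b=b\otimes e_1$. Let $O$ be a Haar distributed orthogonal matrix of order $nm$. Run the algorithm on the matrices $O\hat HO^T$ and the vector $O\hat b$. Fix its internal randomness so that it succeeds with probability at least $2/3$ over $O$.

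Write the $k$-th submitted vector as $Ou_k$, so that the answer is $O\hat S_ku_k$, and put

$$\mathcal L_k=\operatorname{span}_{\mathbb R}\{\hat b,u_r,\hat S_ru_r:r\le k\}.$$

Condition on the first $k-1$ answers and on $u_1,\dots,u_{k-1}$. By induction and the invariance of Haar measure, $O$ is then known on $\mathcal L_{k-1}$ and is uniformly distributed subject to this restriction. The vector $Ou_k$ is known as well. Hence the component of $u_k$ orthogonal to $\mathcal L_{k-1}$ is zero or has a uniformly distributed direction.

Give this direction an independent chi-distributed length and add an independent standard Gaussian vector of $\mathcal L_{k-1}$. This produces a standard Gaussian vector $g_k\in\mathbb R^{nm}$, independent of the past, with

$$u_k\in\mathcal L_{k-1}+\mathbb Rg_k. \tag{3.4}$$

If the component is zero or the run has failed, draw $g_k$ independently.

Write $g_k=\sum_{r=1}^ne_r\otimes g_{kr}$. Let $\Pi$ be the orthogonal projector of $\mathbb R^m$ onto the complement of all the $g_{kr}$. The expectation of $1-\|\Pi e_1\|_2^2$ is at most $nJ/m$. For large $m$ there is therefore a successful run with $\|\Pi e_1\|_2\ge1/2$. Fix one, and put

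$$h=\Pi e_1/\|\Pi e_1\|_2^2,\qquad X=I_n\otimes h^T.$$

Then

$$X\hat S=SX,\qquad X(v\otimes e_1)=v,\qquad Xg_k=0,\qquad\|Xu\|_B\le2\|u\|_{\hat B}.$$

By (3.4) and induction, the vectors $v_k=S_kXu_k$ have the form (3.3), and $X\mathcal L_k=\operatorname{span}_{\mathbb R}\{v_0,\dots,v_k\}$. Applying $X$ to the approximations of $x(\mu^j)\otimes e_1$ from $\mathcal L_J+i\mathcal L_J$ proves the claim. ∎

The factor $\rho$ comes from the following inequality of Bernstein–Walsh type. Only the degree of the denominator enters the estimate, and this is why products can be left uncounted.

**Lemma 3.3.** *For integers $D\ge k\ge1$ and $s\ge1$, there is a finitely supported probability measure $\nu$ on $(0,\infty)^2$ with the following property. Let $p(w,t)$ be a complex polynomial of degree at most $D$, and let $q(w,t)$ be a product of $k$ nonzero real linear forms. If $p=\Delta q$ on the complex line $t=iw$ for a constant $\Delta$, then*

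$$\int_{q\ne0}|p/q|^{1/s}\,d\nu\ge\tfrac14\big(\rho^k|\Delta|\big)^{1/s}.$$

**Proof.** Put $w=r(1-z)$ and $t=r(1+z)$. The quadrant becomes $r>0$, $-1<z<1$, and the line becomes $z=i$. We have $q=r^kq_0(z)$, where $q_0$ is a product of $k$ nonzero real affine functions. Thus $p/q$ is a Laurent polynomial in $r$ with exponents in $[-D,D]$. Its constant term is $p_0(z)/q_0(z)$, where $\deg p_0\le k$ and $p_0(i)/q_0(i)=\Delta$. We construct $\nu$ as a product $\nu'\times\nu''$ in the variables $r,z$.

*Step 1.* We find $\nu'$ such that every $g(r)=\sum_{|l|\le D}g_lr^l$ satisfies

$$\int|g|^{1/s}d\nu'\ge\tfrac12|g_0|^{1/s}. \tag{3.5}$$

Place mass $2/3$ at $1$, and spread the rest equally over the points $jR$ and $j/R$, $1\le j\le2D+1$. Suppose that $g_0=1$ and (3.5) fails. Then the values of $g$ at these points are bounded in terms of $D$ and $s$. Solving two fixed Vandermonde systems gives $g_l=O(R^{-|l|})$. If $R$ is large in terms of $D$ and $s$, then $|g(1)|^{1/s}\ge3/4$, which contradicts the failure of (3.5).

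*Step 2.* The map $z=(\zeta+\zeta^{-1})/2$ sends $-i\rho$ to $i$. Let $\nu_0$ be the image under this map of the Poisson measure of $-i\rho$ on the unit circle. It is an even probability measure on $[-1,1]$ without atoms. Since $\zeta^kp_0(z)$ is a polynomial in $\zeta$, subharmonicity gives

$$\int\log|p_0|\,d\nu_0\ge\log\big(\rho^k|p_0(i)|\big).$$

For a real factor $\alpha+\beta z$ of $q_0$, evenness gives

$$\int\log|\alpha+\beta z|\,d\nu_0=\tfrac12\int\log|\alpha^2-\beta^2z^2|\,d\nu_0\le\log|\alpha+\beta i|.$$

By Jensen's inequality,

$$\int|p_0/q_0|^{1/s}d\nu_0\ge\big(\rho^k|p_0(i)/q_0(i)|\big)^{1/s}. \tag{3.6}$$

*Step 3.* Let finitely supported probability measures $\nu_m$ on $(-1,1)$ converge weakly to $\nu_0$. We claim that one of them satisfies (3.6) for all $p_0,q_0$, with a factor $1/2$ on the right and with the zeros of $q_0$ omitted from the integral.

If not, take a violating pair for each $m$. Normalise the coefficient vectors of the numerator and of each factor of the denominator, and pass to a subsequence converging to a pair $p_0\ne0$, $q_0$ with $q_0(i)\ne0$. The quotients converge uniformly away from the zeros of $q_0$, and these zeros form a $\nu_0$-null set. Hence

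$$0<\int|p_0/q_0|^{1/s}d\nu_0\le\tfrac12\big(\rho^k|p_0(i)/q_0(i)|\big)^{1/s},$$

contrary to (3.6). Take the resulting measure as $\nu''$ and combine it with (3.5). ∎

We also need a stable extrapolation formula.

**Lemma 3.4.** *For every $m\ge1$, there are $\tau_1,\dots,\tau_m\in(0,1)$ and real $\lambda_1,\dots,\lambda_m$ such that*

$$\sum_l\frac{\lambda_l^2}{\tau_l}\le17m^2,\qquad\Big|1-\sum_l\frac{\lambda_l}{1+\tau_lu}\Big|\le2\cdot4^{-m}\quad\text{for }u\in\mathbb C,\ |u|\le\tfrac12.$$

**Proof.** Let $q(\tau)=\mathsf T_{2m}(\sqrt\tau)$, where $\mathsf T_{2m}$ is the Chebyshev polynomial. Its zeros $\tau_l$ satisfy

$$\sqrt{\tau_l}=\sin\frac{(2l-1)\pi}{4m}\ge\frac{2l-1}{2m}.$$

Let $\lambda_l=-q(0)/(\tau_lq'(\tau_l))$ be the values at zero of their Lagrange polynomials. Since $|\mathsf T_{2m}'|\ge2m$ at the zeros of $\mathsf T_{2m}$, we have $|\lambda_l|\le1/(m\sqrt{\tau_l})$. So $\lambda_l^2/\tau_l\le16m^2/(2l-1)^4$, which gives the first estimate.

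For $u\ne0$, the error at zero of interpolating $1/(1+\tau u)$ is $q(0)/q(-1/u)$. The leading coefficient of $q$ is $2^{2m-1}$ and $|\tau_l+1/u|\ge1$, so the second estimate follows. For $u=0$ the error vanishes. ∎

The central estimate is as follows.

**Lemma 3.5.** *Suppose that an algorithm with at most $N$ real solves captures $\mu^1,\dots,\mu^s$ with accuracy $\varepsilon$. Let $f_1,\dots,f_s\in\mathcal F$ and $F=[f_a(\mu^j)]_{j,a=1}^s$. Then for every $m\ge1$,*

$$\big(\rho^N|\det F|\big)^{1/s}\le336\,\kappa\sqrt s\,\big(m^{3/2}\varepsilon+4^{-m}\big).$$

**Proof.** Let $J$ bound the number of calls. Take $\nu$ from Lemma 3.3 with $k=N+s$ and $D=J+N+s$, and let it have masses $\nu_p>0$ at the points $(w_p,t_p)$. Take $\tau_l,\lambda_l$ from Lemma 3.4.

*Step 1. The hard problem.* Fix $a$ and $l$, and take a problem with $f_a(\mu)=c^TA(\mu)^{-1}b$ as in the definition of $\mathcal F$. To its unknown vector $y$ we add one scalar unknown $z_p$ for each $p$. The enlarged problem has right-hand side $(b,0)$, and its matrices $W,T,M_k$ are given by the quadratic forms

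$$y^TWy+\sum_pw_p(z_p-\xi_pc^Ty)^2,\qquad y^TTy+\sum_pt_pz_p^2,\qquad y^TM_ky,$$

where

$$\xi_p=\Big(\frac{\tau_l\nu_p}{4\kappa(w_p+t_p)}\Big)^{1/2}.$$

These forms are semidefinite. Their sum $B'$ is definite and dominates $y^TBy$, so the dual norm of $(b,0)$ is at most 1. Since $|c^Ty|\le\|y\|_B$ and $\sum_pw_p\xi_p^2\le1$,

$$\sum_p(w_p+t_p)|z_p|^2\le2\|(y,z)\|_{B'}^2. \tag{3.7}$$

Eliminating the $z_p$ adds $\tau_l\gamma cc^T/(4\kappa)$ to $A(\mu)$, where

$$\gamma=\int\frac{iwt}{(w+it)(w+t)}\,d\nu,\qquad|\gamma|\le1.$$

By the Sherman–Morrison formula, the exact solution has the components

$$z_p=\frac{\xi_pw_p}{w_p+it_p}f_{al}(\mu),\qquad f_{al}=\frac{f_a}{1+\tau_lu_a},\qquad u_a(\mu)=\frac{\gamma\,c^TA(\mu)^{-1}c}{4\kappa}. \tag{3.8}$$

As $|u_a|\le1/2$, Lemma 3.4 gives

$$\Big|f_a-\sum_l\lambda_lf_{al}\Big|\le4\kappa\cdot4^{-m}. \tag{3.9}$$

Apply Lemma 3.2 to the direct sum of these $sm$ enlarged problems. We obtain vectors (3.3) and numbers $Y_{jk}\in\mathbb C$ such that $\sum_{k=0}^JY_{jk}v_k$ approximates the solution at $\mu^j$ with squared error at most $4sm\varepsilon^2$.

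*Step 2. The added components.* Fix a summand $(a,l)$ and an index $p$, and write $(w,t)=(w_p,t_p)$. Let $y_k$ and $\xi_p\phi_k$ be the corresponding components of $v_k$, so that $\phi_0=0$. Put $\psi_k=\sum_{r<k}a_{kr}\phi_r$. The row of (3.3) belonging to $z_p$ reads

$$\begin{aligned}
\phi_k-w\psi_k&=-w\sum_{r<k}a_{kr}c^Ty_r&&\text{for a product with }W,\\
\phi_k-t\psi_k&=0&&\text{for a product with }T,\\
\phi_k&=0&&\text{for any other product},\\
(\alpha_kw+\beta_kt)\phi_k-\psi_k&=w\,\alpha_kc^Ty_k&&\text{for a real solve}.
\end{aligned}$$

In the last case $(\alpha_k,\beta_k)\ne(0,0)$, since otherwise the combination would have a zero row. Thus $\phi=(\phi_1,\dots,\phi_J)^T$ satisfies

$$L(w,t)\phi=w\,g_{al}.$$

Here $g_{al}\in\mathbb R^J$ does not depend on $p$. The lower triangular matrix function $L$ has affine entries and is the same for all $a,l,p$. Its determinant is the product of the forms $\alpha_kw+\beta_kt$, one for each real solve. All integrals below omit the zeros of $\det L$.

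Put $Y=[Y_{jk}]_{1\le j\le s,\,1\le k\le J}$ and

$$R_{jal}(w,t)=\frac{w}{w+t}\Big(f_{al}(\mu^j)-(w+it)\big(YL(w,t)^{-1}g_{al}\big)_j\Big).$$

By (3.8) and $|w+it|\le w+t$, the error of the $j$-th approximation in the component $z_p$ has modulus at least $\xi_p|R_{jal}(w_p,t_p)|$. Applying (3.7) to the errors and summing, we obtain

$$\sum_{j,a,l}\tau_l\int|R_{jal}|^2d\nu\le32\kappa s^2m\varepsilon^2. \tag{3.10}$$

*Step 3. The determinant.* Let $G$ be the $J\times s$ matrix with columns $\sum_l\lambda_lg_{al}$, and put

$$R(w,t)=\frac{w}{w+t}\big(F-(w+it)YL(w,t)^{-1}G\big).$$

By (3.9), the entries of $R$ differ from $\sum_l\lambda_lR_{jal}$ by at most $4\kappa\cdot4^{-m}$ on the quadrant. We estimate these sums by the Cauchy–Schwarz inequality, Lemma 3.4 and (3.10). Since $|\det R|^{1/s}\le\|R\|_F/\sqrt s$, the result is

$$\int|\det R|^{1/s}d\nu\le\sqrt s\,\big(24\sqrt\kappa\,m^{3/2}\varepsilon+4\kappa\cdot4^{-m}\big). \tag{3.11}$$

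On the other hand, the Schur complement formula gives

$$\det R=\frac{w^s}{(w+t)^s\det L}\,\det\begin{pmatrix}L&G\\(w+it)Y&F\end{pmatrix}.$$

After multiplying numerator and denominator by a power of $w+t$, the denominator is a product of exactly $N+s$ nonzero real linear forms. The numerator then has degree at most $J+N+s$. On the line $t=iw$, $w\neq0$, we have $w+it=0$ and $\det L\ne0$, so $\det R=(1+i)^{-s}\det F$ there. Lemma 3.3 yields

$$\int|\det R|^{1/s}d\nu\ge\frac{\rho}{4\sqrt2}\big(\rho^N|\det F|\big)^{1/s}.$$

Since $\rho/(4\sqrt2)>1/14$, comparison with (3.11) finishes the proof. ∎

**Theorem 3.2.** *For every $d\geq1$, every nonempty compact $E\subset Q^d$ satisfying (2.1) and every $N\ge1$,*

$$\frac{\Phi_N}{CN^2}\le\varepsilon_N\le CN^{5/2}\Phi_N,$$

*where $C$ depends only on $\kappa$.*

**Proof.** The upper bound is Theorem 3.1. If an algorithm with at most $N$ real solves has error $\varepsilon$, then every finite subset of $E$ can be captured with accuracy $\varepsilon$. Lemmas 3.1 and 3.5 give

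$$\Phi_N\le336\kappa\sqrt N\,(m^{3/2}\varepsilon+4^{-m}).$$

Take $m=N+\lceil\log_4(672\kappa)\rceil$. Since $\sqrt N4^{-N}\le\rho^N\le\Phi_N$, the second term contributes at most $\Phi_N/2$. Hence $\Phi_N\le CN^2\varepsilon$. ∎

Often only the response $b^Tx(\mu)$ is wanted. Let $\varepsilon'_N$ be the infimum of those $\varepsilon$ for which a *deterministic* algorithm with at most $N$ real solves computes it to within $\varepsilon\|b\|_{B^{-1}}^2$, for all problems and all $\mu\in E$.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2,*

$$\frac{\Phi_N^2}{CN^4}\le\varepsilon_N'\le CN^5\Phi_N^2.$$

**Proof.** Take $\tilde x$ from Theorem 3.1 and put $e=x-\tilde x$. The function $2b^T\tilde x-\tilde x^TA\tilde x$ can be evaluated without further solves. It differs from $b^Tx$ by $e^TAe$, and $|e^TAe|\le\kappa\|e\|_B^2$. This gives the upper bound.

Conversely, consider a deterministic algorithm with response error $\varepsilon$ and a problem with real $b$, $\|b\|_{B^{-1}}=1$. Let $v\in\mathbb R^n$ be orthogonal to the search space, with $\|v\|_{B^{-1}}\le1$. Replacing $W$ by $W+vv^T$ changes none of the answers to the calls, and it does not increase the dual norm of $b$. The two responses therefore differ by at most $2\varepsilon$, that is,

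$$\frac{|v^Tx(\mu)|^2}{|1+v^TA(\mu)^{-1}v|}\le2\varepsilon.$$

Hence $|v^Tx(\mu)|^2\le6\kappa\varepsilon$ for all such $v$. By duality, applied to its real and imaginary parts, $x(\mu)$ is within $B$-distance $\sqrt{12\kappa\varepsilon}$ of the search space. So the algorithm captures every finite subset of $E$ with this accuracy. The proof of Theorem 3.2 now gives $\Phi_N\le CN^2\sqrt\varepsilon$. ∎

**Remark 3.1.** Up to a constant factor, $\Phi_N$ is the least radius at which $\rho^{-2N}=(3+2\sqrt2)^N$ balls cover the complex ellipsoid with semi-axes $\sigma_k$ (cf. [14]). In this sense the number of real solves is governed by a metric entropy, and each solve is worth $\log_2(3+2\sqrt2)\approx2.54$ bits.

**Remark 3.2.** The value of $\varepsilon_N$ is unchanged if all the matrices are required to be positive definite. Indeed, replacing each matrix $H$ by $H+\delta B$ changes the solutions by $O(\delta)\|b\|_{B^{-1}}$ in the $B$-norm, uniformly over all problems. A real solve for the new problem is a real solve for the old one.

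## 4. Examples

We evaluate the cost analytically for several fixed sets $E$. Let $N(\varepsilon)$ be the least $N$ with $\varepsilon_N\le\varepsilon$. All asymptotic statements refer to $\varepsilon\to0$, and constants may now depend on $E$.

Put $\chi=(1-i)/(2\kappa^3)$ and $U(\mu)=I-\chi B^{-1}A(\mu)$. In the $B$-inner product, (2.2) shows that $(1-i)B^{-1}A(\mu)$ has Hermitian part at least $1/\kappa$ and norm at most $\sqrt2\kappa$. Hence

$$\|U(\mu)\|_B\le q:=\Big(1-\frac1{2\kappa^4}\Big)^{1/2},\qquad x(\mu)=\chi\sum_{k\ge0}U(\mu)^kB^{-1}b. \tag{4.1}$$

The partial sums are polynomials in $\mu$, so $\sigma_k\le C\exp(-ck^{1/d})$ and $\Phi_N\le C\exp(-cN^{1/(d+1)})$. Theorem 3.2 therefore gives

$$\log\varepsilon_N\sim\log\Phi_N\quad\text{as }N\to\infty \tag{4.2}$$

for every $E$.

**Example 4.1** (Finitely many systems). Let $E$ have $s$ points. Choose $m\in(0,\infty)^d$ so that the numbers $m^T\mu$, $\mu\in E$, are distinct. The functions $1/(a+m^T\mu)$, $a=1,\dots,s$, belong to $\mathcal F$, since they come from scalar problems. They have a nonzero Cauchy determinant, so Lemma 3.1 gives $\sigma_{s-1}>0=\sigma_s$. By (4.2),

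$$\lim_{N\to\infty}\varepsilon_N^{1/N}=(\sqrt2-1)^{1/s},\qquad N(\varepsilon)\sim\frac{s\log(1/\varepsilon)}{\log(1+\sqrt2)}.$$

To leading order, no worst-case saving is possible over solving the systems separately. This holds however close the fixed parameter values are, and although the right-hand side is shared.

**Example 4.2** (A one-parameter sweep). Let $d=1$ and let $E$ be a Jordan arc. Define $h>1$ by requiring $\mathbb C\setminus(E\cup(-Q))$ to be conformally equivalent to the annulus $1<|z|<h$. We show that

$$N(\varepsilon)\sim\frac{\log^2(1/\varepsilon)}{2\log h\,\log(1+\sqrt2)}. \tag{4.3}$$

Let $Z_k$ be the infimum of $\max_E|r|/\inf_{-Q}|r|$ over nonzero rational functions of degree at most $k$. By Gonchar's theorem [13], $Z_k\ge h^{-k}$ and $Z_k^{1/k}\to1/h$. The link between such numbers and widths is classical [21], and we verify it for $\mathcal F$.

For $\lambda\notin-Q$, the numerical range of $B^{-1/2}A(\lambda)B^{-1/2}$ lies in the convex hull of $1,i,\lambda$, which avoids zero. Thus the functions of $\mathcal F$ are holomorphic and locally uniformly bounded outside $-Q$.

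Given $\vartheta\in(1/h,1)$, choose $r$ of some degree $k$ with $\max_E|r|\le\vartheta^k$ and $\inf_{-Q}|r|>1$, scaled so that $\Gamma=\{|r|=1\}$ is smooth. By Cauchy's formula on $\{|r|<1\}$, the functions

$$f(\mu)-\frac1{2\pi i}\int_\Gamma\frac{r(\mu)^m}{r(\lambda)^m}\frac{f(\lambda)}{\lambda-\mu}\,d\lambda,\qquad f\in\mathcal F,$$

lie in a fixed space of dimension $km$. Hence $\sigma_{km}=O(\vartheta^{km})$ as $m\to\infty$, and $\limsup\sigma_k^{1/k}\le1/h$.

Conversely, scalar problems show that $f_\lambda(\mu)=(1+|\lambda|)/(\mu-\lambda)$ belongs to $\mathcal F$ for $\lambda\in-Q$. Moreover, $|f_\lambda|\ge1/\kappa$ on $E$. Border a nonsingular matrix $[f_{\lambda_a}(\mu^j)]_{j,a\le k}$ with a new pair $\mu,\lambda$. By Cauchy's determinant formula, the modulus of its determinant is multiplied by

$$\Big|f_\lambda(\mu)\frac{r(\mu)}{r(\lambda)}\Big|,\qquad r(z)=\prod_{j\le k}\frac{z-\mu^j}{z-\lambda_j}.$$

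A suitable pair makes this factor at least $h^{-k}/(2\kappa)$. Thus $D_s\ge(2\kappa)^{-s}h^{-s(s-1)/2}$.

Together with Lemma 3.1, these two estimates give

$$\log(\sigma_0\cdots\sigma_{s-1})\sim-\tfrac12s^2\log h.$$

Maximising over $s$ yields $\log\Phi_N\sim-\big(2N\log h\log(1/\rho)\big)^{1/2}$, and (4.3) follows from (4.2). By Theorem 3.3, the deterministic cost of the response alone is asymptotically one quarter of (4.3).

**Example 4.3** (Structural dynamics, cf. [11, 15]). Consider (1.2) for $\omega\in[\omega_1,\omega_2]$, where $0<\omega_1<\omega_2<\omega_*$. Let $K-\omega_*^2M$, $M$, $C_V$ and $C_H$ be arbitrary positive semidefinite matrices with a definite sum. This is (1.1) with

$$W=K-\omega_*^2M,\quad T=C_H,\quad M_1=M,\quad M_2=C_V,\quad\mu=(\omega_*^2-\omega^2,\ i\omega).$$

The partial sums of (4.1) are polynomials in $\omega$, so $\sigma_k\le Ce^{-ck}$. The subclass $C_V=0$ is covered by Example 4.2. Therefore $N(\varepsilon)=\Theta(\log^2(1/\varepsilon))$.

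**Example 4.4** (Several parameters). If $E$ contains a product of $d$ nondegenerate line segments, then $N(\varepsilon)=\Theta(\log^{d+1}(1/\varepsilon))$. By (4.1) and (4.2), it suffices to show that $\sigma_k\ge\exp(-Ck^{1/d})$ for $k\geq1$.

Let $V$ have dimension less than $(l+1)^d$, $l\geq1$, and approximate $\mathcal F$ to within $\delta\le1$. On the equispaced grid of $(l+1)^d$ points in the product, choose weights $a_\mu$ that annihilate $V$ and satisfy $\sum|a_\mu|=1$. The function

$$\psi(m)=\sum_\mu\frac{a_\mu}{1+m^T\mu}$$

has modulus at most $\delta$ on $[0,\infty)^d$. It is holomorphic and bounded by 2 on the polydisc of radius $1/(2d\kappa)$.

The two-constants theorem, applied in each variable, gives $|\psi|\le2\delta^c$ on the polydisc of half that radius, with $c>0$ depending only on $d$. Cauchy's estimates then give $|\sum a_\mu\mu^\alpha|\le2\delta^cC^{|\alpha|}$ for every multi-index $\alpha$. The Lagrange polynomials of the grid have degree $dl$, and the moduli of their coefficients sum to at most $C^l$. It follows that $1=\sum|a_\mu|\le C^l\delta^c$. Thus $\delta\ge e^{-Cl}$, as required.

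**Example 4.5** (Simultaneous diagonalisation). Let $d=1$, and restrict the problems to those in which $W,T,M_1$ are simultaneously diagonalisable by congruence. Then any $s$ systems can be solved with $O(\log(1/\varepsilon)+s\log s)$ real solves. The idea is the simultaneous inversion of Montgomery [16].

The matrices $U_j=U(\mu^j)$ are affine functions of the commuting matrices $X=B^{-1}T$ and $Y=B^{-1}M_1$. Write

$$\prod_{j=1}^s(I-zU_j)^{-1}=\sum_{k\ge0}H_kz^k.$$

Each $H_k$ is a polynomial of degree at most $k$ in $X,Y$. Cauchy's estimate on $|z|=q^{-1/2}$ gives $\|H_k\|_B\le(1-\sqrt q)^{-s}q^{k/2}$. By commutativity,

$$x(\mu^j)=\chi\prod_{l\ne j}(I-U_l)\sum_{k\ge0}H_kB^{-1}b.$$

Truncating the sum at a degree $m=O(\log(1/\varepsilon)+s)$ gives error at most $\varepsilon$ for all $j$.

To evaluate the truncated sum, compute the vectors $X^kB^{-1}b$ for $k\le m$ and apply Horner's rule in $Y$. This takes $O(m)$ real solves. To obtain the $s$ products, split the index set into halves, apply the factors of each half, and recurse on the other half. This takes $O(s\log s)$ further solves.

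For a whole sweep, (4.1) and the interpolation in the proof of Theorem 3.1 show that $s=O(\log(1/\varepsilon))$ nodes suffice, each solved to accuracy $\varepsilon/(2s)$. The total is $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$. So the quadratic cost (4.3) cannot be seen on problems that are simultaneously diagonalisable.

Table 1: Worst-case number of real solves, with $\Lambda=\log(1/\varepsilon)$ and $g=\log(1+\sqrt2)$.

| Parameter set | Matrices | Real solves |
|---|---|---|
| $s$ fixed points | semidefinite | $\sim s\Lambda/g$ |
| an arc, $d=1$ | semidefinite | $\sim\Lambda^2/(2g\log h)$ |
| contains a product of $d$ segments | semidefinite | $\Theta(\Lambda^{d+1})$ |
| any compact set, $d=1$ | semidefinite and simultaneously diagonalisable | $O(\Lambda\log\Lambda)$ |

## 5. Conclusion

For the semidefinite families (1.1), we determined up to a power of $N$ the least worst-case error that $N$ real solves can deliver. Warm starts combined with a classical inner iteration attain it. The leading asymptotics of $\log\varepsilon_N$ cannot be improved by further splitting parameters, recycling or randomisation.

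The lower bound uses problems of unrestricted size and conditioning, and it does not apply to algorithms that read matrix entries or factorise complex matrices. The upper bound does not count the one-off choice of nodes and weights for a given $E$, and it permits a different real matrix at each node. We have not studied the effect of rounding errors.
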